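# Inexact Shift-and-Invert from a Random Start: Global Block Convergence and the Accuracy Threshold for Linear Inner Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift-and-invert eigensolvers replace each matrix inversion by an approximate least-squares solve. Their global analyses ask for a relative accuracy $\gamma$ that is polynomially small in the dimension $n$, yet a few inner iterations work in practice. We study the constant step-size block gradient iteration for $k$ leading eigenvectors, with a Gaussian start and linear inner solvers chosen independently of that start. No noise is added, and the solvers need not commute with the matrix.

We prove convergence within $T$ steps, with high probability, if $\gamma\log T$ is below an absolute constant and $T$ is of order $kLe^{O(\gamma^2L)}/\varrho$. If one symmetric solver is used throughout, $T$ of order $kL^3/\varrho$ also suffices. Here $L$ is logarithmic in the problem parameters, and $\varrho$ is the larger of the scaled eigengap and the target error per eigenvalue.

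For $k=1$, we also construct step-dependent positive definite solvers of accuracy $\gamma$ that stall the iteration for $n^{\Omega(\gamma^2)}$ steps. Hence, for one vector, bounded condition number and a fixed small target error, polylogarithmically many steps suffice for all such solvers exactly when $\gamma=O(\sqrt{\log\log n/\log n})$.

## 1 Introduction

Shift-and-invert preconditioning reduces the computation of leading eigenvectors of a symmetric matrix $A$ to linear systems in $\sigma I-A$, where $\sigma$ exceeds the largest eigenvalue [Garber and Hazan, 2015, Garber et al., 2016]. Xu [2018] interpreted the method as inexact Riemannian gradient descent and proved its global convergence with constant step-sizes. That proof requires each solve to reduce the error of its warm start by a factor proportional to $\cos\theta_t$, where $\theta_t$ is the angle to the leading eigenspace. For a random start and a simple leading eigenvalue, $\cos\theta_0$ is about $n^{-1/2}$. The experiments in the same paper use only four inner iterations.

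The requirement has a clear purpose. A larger error can cancel the small component of the iterate along the leading eigenvector, and an adversary who sees the iterate can arrange this. However, common inner solvers are linear maps fixed before the start is drawn. Examples are a prescribed number of accelerated gradient steps, Gauss–Seidel sweeps or multigrid cycles. How accurate do such solvers have to be?

In this work, we address this question for the block iteration and for general positive semidefinite pencils. For fixed block size, target error, failure probability and condition number, and a step-size of the natural order, the results are as follows.

- With arbitrary step-dependent linear solvers, accuracy $\gamma=O(1/\sqrt{\log n})$ gives convergence in $O(\log n)$ steps, as exact solves do.
- With one fixed symmetric solver, accuracy $\gamma=c/\log\log n$ gives convergence in $O(\log^3 n)$ steps.
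- With step-dependent solvers and one vector, the worst-case number of steps is $n^{\Theta(\gamma^2)}$, up to a logarithmic factor, for $\gamma\le c(\log n)^{-1/3}$. The lower bound holds for all $\gamma<1$.

To our knowledge, these are the first global rates for an unperturbed block preconditioned eigensolver with general solvers that do not need accuracy polynomially small in $n$.

At such accuracies, the angle to the leading eigenspace is no longer a usable potential function. We show instead that a small perturbation of any iterate can be compensated by a nearly measure-preserving change of the starting point. The unperturbed algorithm therefore inherits the ability of perturbed gradient descent to leave saddle points.

Section 2 reviews the literature. Section 3 gives the solver and its analysis, and Section 4 gives the lower bound. Section 5 discusses the limitations.

## 2 Related Work

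The noisy power method [Hardt and Price, 2014] tolerates arbitrary errors, provided their component in the leading eigenspace is below the initial overlap. Global analyses of shift-and-invert methods and of inexact block methods for pencils also protect this overlap, and so use accuracy $1/\mathrm{poly}(n)$ initially [Garber et al., 2016, Allen-Zhu and Li, 2016, Ge et al., 2016, Xu, 2018].

The theory of preconditioned eigensolvers allows crude solvers, but its rates to the leading eigenvectors need a good start. Knyazev and Neymeyr [2003] allow any $\gamma<1$ once the Rayleigh quotient has passed the second eigenvalue. Alimisis et al. [2024] replace this requirement by a condition on the initial angle. Bramble et al. [1996] and Ovtchinnikov [2006] treat block iterations from sufficiently accurate initial subspaces. Table 1 compares these conditions with ours.

Randomly initialized gradient descent avoids strict saddle points almost surely [Lee et al., 2016], but it can take exponential time [Du et al., 2017]. Injected noise restores polynomial time [Jin et al., 2017, Criscitiello and Boumal, 2019, Li and Jordan, 2021].

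Several of our tools have earlier sources. The comparison of two nearby runs is from Jin et al. [2017], and we carry it out with the frequency function of Agmon and Nirenberg [1967]. Shadowing through a right inverse of the linearized dynamics is classical [Chow and Palmer, 1992], and the minimum-norm choice appears in Wang et al. [2014]. Our bound on this inverse is in the spirit of the commutator estimates of Calderón [1965]. The lower bound adapts the mode-swapping mechanism that Eden et al. [2013] used for parabolic equations.

Table 1: Conditions for a convergence rate, with parameters other than $n$ fixed.

| Paper | Block | Start | Solver accuracy |
|---|---|---|---|
| Garber et al. [2016], Xu [2018] | no | random | $1/\mathrm{poly}(n)$ |
| Ge et al. [2016] | yes | random | $1/\mathrm{poly}(n)$ |
| Knyazev and Neymeyr [2003], Alimisis et al. [2024] | no | restricted | constant |
| Bramble et al. [1996] | yes | restricted | constant |
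| This work, step-dependent linear solvers | yes | random | $O(\sqrt{\log\log n/\log n})$ |
| This work, one symmetric linear solver | yes | random | $c/\log\log n$ |

## 3 Inexact Shift-and-Inverted Block Gradient Solver

Let $K\succ0$ and $M\succeq0$, $M\neq0$, be real symmetric $n\times n$ matrices, and let $\chi$ be the condition number of $K$. Denote the eigenvalues of $B=K^{-1}M$ by $\mu_1\ge\dots\ge\mu_n\ge0$, and put $\tau_k=\mu_k-\mu_{k+1}$ for $1\le k<n$. Shift-and-invert preconditioning is the case $M=I$, $K=\sigma I-A$. The Ritz values $\hat\mu_1(X)\ge\dots\ge\hat\mu_k(X)$ of an $n\times k$ matrix $X$ are the eigenvalues of $(X^\top KX)^{-1}X^\top MX$.

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Frobenius norm. For a sequence of matrices, $|\cdot|$ is the $\ell^2$ norm of the Frobenius norms. The constants $c$, $C$ and those in $O(\cdot)$ are absolute, and a matrix term $O(a)$ has Frobenius norm $O(a)$.

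---

**Algorithm 1** Inexact Shift-and-Inverted Block Gradient Eigensolver

1. **Input:** $K$, $M$, block size $k$, step-size $\alpha$, solver matrices $G_0,G_1,\dots$
2. Draw $X_0\in\mathbb R^{n\times k}$ with independent standard normal entries.
3. **for** $t=0,1,\dots$ **do**
4. &emsp; warm start $Z_t=X_t(X_t^\top KX_t)^{-1}X_t^\top MX_t$
5. &emsp; approximate solution $Y_t=Z_t+G_t(MX_t-KZ_t)$ of $KY=MX_t$
6. &emsp; $X_{t+1}=$ an orthonormal basis of the range of $X_t+\alpha Y_t$
7. **end for**

---

For $k=1$, $M=I$ and a unit iterate $x_t$, this is the update of Xu [2018] with Riemannian step-size $\alpha/(1+\alpha x_t^\top y_t)$.

We say that the solvers have **accuracy $\gamma$** if the matrices $G_t$ do not depend on $X_0$ and
$$N_t=I-K^{1/2}G_tK^{1/2}\quad\text{satisfies}\quad\|N_t\|\le\gamma\quad\text{for all }t.$$
Line 5 then reduces the suboptimality of the least-squares objective $\frac12\operatorname{tr}(Y^\top KY)-\operatorname{tr}(Y^\top MX_t)$ by a factor $\gamma^2$ or better. The $G_t$ need not be symmetric.

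### 3.1 Analysis

Our main result is the following.

**Theorem 3.1** *Let $0<\alpha\le1/\mu_1$, let $\epsilon,\delta\in(0,\frac12]$, and let $T\ge2$ be an integer. Put*
$$\varrho=\max\{\epsilon/k,\ \alpha\tau_k\},\qquad L=\log\frac{n\chi T}{\delta\epsilon}.$$
*Suppose that the solvers have accuracy $\gamma\le c/\log T$, and that one of the following holds:*

*(i) $T\ge CkL\,e^{C\gamma^2L}/\varrho$;*

*(ii) all $G_t$ equal one symmetric matrix, and $T\ge CkL^3/\varrho$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\alpha\sum_{i=1}^k\big(\mu_i-\hat\mu_i(X_t)\big)\le\epsilon\qquad\text{for all }t\ge T.$$

To make this explicit, let $L_0=\log\frac{n\chi}{\delta\epsilon}$.

- Case (i) gives $O(kL_0/\varrho)$ steps when $\gamma\le c/(\sqrt{L_0}+\log(k/\varrho))$.
- Case (ii) gives $O(kL_0^3/\varrho)$ steps when $\gamma\le c/\log(kL_0/\varrho)$.

No eigengap is required. A linear method that halves the error per sweep reaches accuracy $\gamma$ in $O(\log\frac1\gamma)$ sweeps.

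For the proof, we multiply all iterates by $K^{1/2}$ and set
$$H=I+\alpha K^{-1/2}MK^{-1/2},\qquad I\preceq H\preceq2I.$$
For $X$ with orthonormal columns, define
$$P=I-XX^\top,\quad\Theta=X^\top HX,\quad R=PHX,\quad f=\operatorname{tr}\Theta,\quad d=f^\star-f,$$
where $f^\star$ is the sum of the $k$ largest eigenvalues of $H$. Then $\|R\|\le\frac12$, and $d\in[0,k]$ is the error in Theorem 3.1.

On the tangent space $\mathcal T_X=\{W:X^\top W=0\}$, the operator
$$\mathcal AW=PHW\Theta^{-1}-W$$
is self-adjoint with spectrum in $[-\frac12,1]$. Its largest eigenvalue is $\nu=\|PHP\|/\lambda_{\min}(\Theta)-1$. The functions $f,d,\nu$ depend only on the range of $X$, and we use them for all matrices of full column rank.

Let $\operatorname{pol}(x)=x(x^\top x)^{-1/2}$. Up to a change of basis in each range, Algorithm 1 is
$$x_{t+1}=F_t(x_t),\qquad F_t(x)=\operatorname{pol}(HX-N_tR)\quad\text{with }X=\operatorname{pol}(x).\tag{1}$$
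The columns of $x_0$ are independent $\mathcal N(0,K/\|K\|)$ vectors. For $\gamma\le1$, the singular values of $HX-N_tR$ lie in $[\frac12,\frac52]$, so (1) is well defined. In the analysis, $X_t$ denotes $\operatorname{pol}(x_t)$.

We use four lemmas, which are proved in the supplementary material. All four assume $\gamma\le c$. The first says that progress is fast except near saddle points.

**Lemma 3.2** *Each step increases $f$ by at least $|R|^2/3$. Moreover, let $d>0$ and $\eta=\max\{d/k,\alpha\tau_k\}$. If $\nu<\eta/4$, then $|R|^2\ge\eta d/16$.*

The next lemma is the main estimate. It prevents a direction from being strongly contracted and later strongly expanded, which is the mechanism in the example of Du et al. [2017]. Let $\mathcal J_tW=P_{t+1}\,\mathrm DF_t(X_t)[W]$ be the linearized step from $\mathcal T_{X_t}$ to $\mathcal T_{X_{t+1}}$.

**Lemma 3.3** *Let $\gamma\le c/\log T$. Along every run, and for all $E_t\in\mathcal T_{X_t}$, $1\le t\le T$, there are $W_t\in\mathcal T_{X_t}$, $0\le t\le T$, such that*
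$$W_{t+1}=\mathcal J_tW_t+E_{t+1}\quad(0\le t<T),\qquad|W|\le CT|E|.$$

**Lemma 3.4** *Let $\gamma\le c/\log T$. There are an absolute constant $a$ and a set $\Omega$ with $\Pr(x_0\in\Omega)\ge1-\delta/2$ such that the following holds. For each $g=(g_1,\dots,g_T)$ with $|g|\le e^{-aL}$, there is a map $\vartheta_g$ on $\Omega$ with two properties:*

*(a) $\Pr(x_0\in\mathcal E)\le4\Pr(x_0\in\vartheta_g\mathcal E)$ for every measurable $\mathcal E\subseteq\Omega$;*

*(b) the perturbed run $\tilde x_0=\vartheta_g(x_0)$, $\tilde x_{t+1}=F_t(\tilde x_t)+g_{t+1}$ satisfies $|\tilde x_t-x_t|\le e^{aL}|g|$ for $t\le T$.*

**Lemma 3.5** *Let $h\in(0,1]$ and $\ell\ge C$. Put*
$$(\Lambda_1,\Lambda_2)=\begin{cases}(C\ell e^{C\gamma^2\ell},\ Ce^{C\gamma^2\ell})&\text{for general solvers},\\(C\ell,\ C\ell^2)&\text{for one symmetric solver}.\end{cases}$$
*In each case there is a positive integer $m=m(h,\ell,\gamma)\le\Lambda_1/h$ with the following property. Let $W\in\mathcal T_X$ satisfy $|W|^2\le h/\Lambda_2$ and $\langle W,\mathcal AW\rangle\ge\frac h2|W|^2$. Apply the same $m$ consecutive steps of (1) to $X$ and to $X+W$. If $f$ increases by at most $h/\Lambda_2$ along each run, then $|W|\le e^{-\ell}$.*

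**Proof of Theorem 3.1** Take $\ell=C_0L$ in Lemma 3.5, with $C_0$ fixed below. The constant in the theorem is chosen last, so we may assume $T\ge C'k\Lambda_1\Lambda_2/\varrho$ with $C'$ as large as needed. Let $h$ range over the numbers $2^j\varrho/4\le1$, $j\ge0$. There are at most $T$ of them, and each satisfies $h/\Lambda_2\ge1/T$.

For $1\le s\le T-m$, define the event of stalling at a saddle point:
$$\mathcal E_{s,h}=\Big\{x_0\in\Omega:\ \nu(x_s)\ge h,\ \ f(x_{s+m})-f(x_s)\le\frac{h}{2\Lambda_2}\Big\}.$$

We first bound its probability. Let $\varsigma=e^{-a'L}$, where $a'$ is a large absolute constant independent of $C_0$. Apply Lemma 3.4 with a single perturbation $g$ at time $s$, where $|g|\le\varsigma$. Near orthonormal matrices, $f$ and $\nu$ are $e^{O(L)}$-Lipschitz. By (b), every starting point in $\vartheta_g\mathcal E_{s,h}$ therefore has an unperturbed iterate $x_s$ such that
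$$\nu(x_s)\ge\tfrac34h,\quad\text{and }f\text{ increases by at most }h/\Lambda_2\text{ in the }m\text{ steps from }x_s+g.\tag{2}$$
By (a), $\Pr(\mathcal E_{s,h})$ is at most four times the probability of (2). This holds for every $g$, so we may draw $g$ uniformly from the ball of radius $\varsigma$, independently of $x_0$.

Condition on $x_0$, and let $W^\star$ be a unit leading eigenvector of $\mathcal A$ at $x_s$. Suppose that (2) holds for two points $g$ and $g'=g+uW^\star$ of the ball. Put $X'=\operatorname{pol}(x_s+g)$. Then $x_s+g'$ has the same range as $X'+W$, where
$$W=(I-X'X'^\top)(x_s+g')\big(X'^\top(x_s+g')\big)^{-1}=u\big(W^\star+O(\varsigma)\big).$$
The hypotheses of Lemma 3.5 hold at $X'$, so $|u|\le2e^{-\ell}$.

By Fubini's theorem along lines parallel to $W^\star$, condition (2) has probability $O(nke^{-\ell}/\varsigma)$. For large $C_0$, the union of the at most $T^2$ events $\mathcal E_{s,h}$ thus has probability at most $\delta/2$.

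Now let $x_0\in\Omega$ lie outside this union, and suppose that $d(x_T)>\epsilon$. By Lemma 3.2, $d$ is nonincreasing, so $\eta\ge\varrho$ up to time $T$. Starting at time 1, divide the run as follows.

- If $\nu<\eta/4$, take one step. This multiplies $d$ by at most $1-\varrho/48$, so there are $O(L/\varrho)$ such steps.
- Otherwise, choose $h\in(\eta/8,\eta/4]$ and take a stage of $m\le\Lambda_1/h$ steps. The stage starts with $d\le k\eta<8kh$. If it ends by time $T$, it decreases $d$ by more than $h/(2\Lambda_2)$.

For each $h$ there are at most $16k\Lambda_2$ complete stages, and at most one stage in the whole run is incomplete. Hence
$$T-1\le O(L/\varrho)+\sum_h(16k\Lambda_2+1)\frac{\Lambda_1}{h}=O(k\Lambda_1\Lambda_2/\varrho).$$
For large $C'$ this is a contradiction. Thus $d(x_T)\le\epsilon$, and monotonicity extends the bound to all $t\ge T$. $\square$

## 4 Lower Bound

The factor $e^{C\gamma^2L}$ is necessary, even in the setting of Xu [2018] and for positive definite solvers.

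**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds whenever $\gamma\in(0,1)$ and $n^{c\gamma^2}\ge2$. There are a matrix $0\preceq A\preceq I$ with $\lambda_1=1$ and $\lambda_1-\lambda_2\ge c\gamma$, and symmetric positive definite solvers $G_t$ of accuracy $\gamma$ for $K=2I-A$, such that Algorithm 1 with $M=I$, $k=1$ and $\alpha=1/\mu_1$ satisfies*
$$\frac{X_t^\top AX_t}{X_t^\top X_t}\le n^{-1/2}\qquad\text{for all }t\le n^{c\gamma^2}$$
*with probability at least $1-2n^{-1/5}$.*

The solvers will keep exchanging neighboring eigendirections, so that no component of the iterate stays long at a large eigenvalue.

**Proof** We first express a quarter turn of the plane as a product of positive definite matrices. Take noncommuting positive definite $2\times2$ matrices $S_1,S_2$, and write the polar decomposition $S_1^sS_2=O(s)S_3(s)$. The rotation $O(s)$ is continuous, with $O(0)=I\ne O(1)$. Hence, for some $s$, a power of $O(s)=S_1^sS_2S_3(s)^{-1}$ is a quarter turn. Fix such a factorization $e^{\Sigma_r}\cdots e^{\Sigma_1}$ with symmetric $\Sigma_i$. The numbers $r$ and $\|\Sigma_i\|$ are absolute constants.

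*The schedule.* Let $T=\lfloor n^{c\gamma^2}\rfloor$, $J=\lceil\log_2T\rceil$ and $g=\lceil C/\gamma\rceil$. Take a rooted tree of depth $gJ$. A non-leaf vertex at depth $j$ has two children if $g$ divides $j+1$, and one child otherwise. A vertex at depth $j$ has rate and period
$$h_j=\tfrac13\,2^{-j/g},\qquad p_j=2rg\,2^{\lfloor j/g\rfloor},$$
so that $h_jp_j=\Theta(g)$.

A non-leaf vertex at depth $j$ with phase $\phi$ owns the time windows
$$[\phi+ip_j,\ \phi+ip_j+p_j/2),\qquad i\in\mathbb Z,$$
and assigns them to its children in turn. The root has phase 0. The phase of a child is the end of one of the windows assigned to it. At each vertex, the windows it owns and those it receives are then disjoint, and they alternate when both kinds are present.

Let $\Gamma$ be the diagonal matrix of rates, indexed by the vertices. Define symmetric block diagonal matrices $E_t$ as follows. A vertex at depth $j$ that is in no window at time $t$ gets the entry $1+h_j$. Each window owned at depth $j$ is divided into $r$ equal parts, and during part $i$ the parent–child pair gets the block
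$$(1+h_j)\exp(2r\Sigma_i/p_j).$$
A complete window thus applies a scalar times a quarter turn.

Each such block differs from $\operatorname{diag}(1+h_j,1+h_{j+1})$ by $O(h_j/g)$. Therefore
$$N_t=\Gamma^{-1/2}(I+\Gamma-E_t)\Gamma^{-1/2}$$
is symmetric with $\|N_t\|=O(1/g)\le\gamma$, and
$$I+(I-N_t)\Gamma=\Gamma^{-1/2}E_t\Gamma^{1/2}.\tag{3}$$

*Growth of products.* Place a token on each vertex, and exchange the tokens of a pair whenever its window ends. For $s\le t$, induction gives
$$E_{t-1}\cdots E_s=V_t\,\Pi\,V_s^{-1}.$$
Here $V_t$ is block diagonal and collects the exponentials in the windows unfinished at time $t$, so $\|V_t^{\pm1}\|=O(1)$. The matrix $\Pi$ is a signed weighted permutation. The weight of a token is the product of the scalar factors it has met.

By alternation, a token reverses direction only at the root or at a leaf. A stay at depth $j$ lasts at most $p_j$ steps, and a complete stay at a leaf lasts $p_{gJ}\ge2T$ steps. Within $T$ steps, a token therefore visits each depth at most twice. Its weight is at most
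$$\exp\Big(4\sum_jh_jp_j\Big)=e^{O(g^2J)}.$$

Consequently, all products of at most $T$ consecutive matrices (3) have norm at most some $\Lambda=T^{O(g^2)}$. Enlarge $\Lambda$ so that it also bounds $T$ and the number of vertices. For small $c$, we have $\Lambda\le n^{1/20}$, and $n$ exceeds any prescribed absolute constant.

*The iteration.* Add coordinates to reach dimension $n$, and set $N_t=0$ on them. Let
$$B=\operatorname{diag}\big(\tfrac12I,\ \tfrac12I+\tfrac32\Gamma\big),\quad K=B^{-1},\quad A=2I-K,\quad G_t=K^{-1/2}(I-N_t)K^{-1/2}.$$
These matrices have the stated properties, with $\mu_1=1$ and $H=\frac32\operatorname{diag}(I,I+\Gamma)$.

Scale the iterate of (1) so that its part on the added coordinates has unit length, and call its part on the tree $w_t$. Then
$$w_{t+1}=\big(I+(I-N_t)\Gamma\big)w_t+\frac{w_t^\top\Gamma w_t}{1+|w_t|^2}\,N_tw_t.$$
The last term has norm at most $|w_t|^3$, and so
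$$|w_t|\le\Lambda|w_0|+\Lambda\sum_{s<t}|w_s|^3.$$

Since $\mathbb E|w_0|^2\le2\Lambda/n$, Markov's inequality gives $|w_0|^2\le n^{-3/4}$ with probability at least $1-2n^{-1/5}$. In that case $8T\Lambda^3|w_0|^2\le1$, and induction yields $|w_t|\le2\Lambda|w_0|$ for $t\le T$. In the original coordinates, the Rayleigh quotient of $A$ is at most $2|w_t|^2\le n^{-1/2}$. $\square$

**Corollary 4.2** *Fix $k=1$, $\alpha=1/\mu_1$, $\epsilon\le\frac14$, $\delta\le\frac12$, and a bound $\chi_0\ge2$ on $\chi$. Algorithm 1 reaches error $\epsilon$ with probability $1-\delta$ in $(\log n)^{O(1)}$ steps, uniformly over all pencils and all solvers of accuracy $\gamma=\gamma(n)<1$, if and only if*
$$\gamma=O\Big(\sqrt{\frac{\log\log n}{\log n}}\Big).$$

**Proof** For $\gamma\le c(\log n)^{-1/3}$ and large $n$, Theorem 3.1(i) applies with $T$ of order $n^{O(\gamma^2)}\log n$. Conversely, the error in Theorem 4.1 exceeds $\frac14$ for $n^{c\gamma^2}$ steps. $\square$

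## 5 Discussions

For linear inner solvers chosen independently of a random start, the errors may be far larger than the initial overlap with the leading eigenspace. For step-dependent solvers and one vector, the accuracy needed for polylogarithmic convergence is determined up to a constant factor. Theorem 3.1(ii) shows that repeating one symmetric solver is strictly safer than varying it arbitrarily.

Several questions remain open.

- The condition $\gamma\log T\le c$ comes only from Lemma 3.3. We have not proved a global block rate at constant accuracy.
- The factor $k$ in the step count arises because the proof follows one escape direction at a time. It may be removable.
- The analysis assumes exact arithmetic and $\alpha\le1/\mu_1$. It does not cover Barzilai–Borwein step-sizes or nonlinear inner solvers such as conjugate gradients.

## Supplementary Material

In the proofs of Lemmas 3.2 and 3.5, we work in an orthonormal frame $[X,X_\perp]$, in which
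$$H=\begin{pmatrix}\Theta&R^\top\\R&D\end{pmatrix},\qquad\mathcal AW=(DW-W\Theta)\Theta^{-1}.$$
There, $R$ and tangent vectors are identified with their lower blocks. The *graph* of $S$ is the range of $\binom IS$.

Write $HX-NR=\binom{Y_1}{Y_2}$. The next iterate is the graph of
$$S=Y_2Y_1^{-1}=S_0+O(\gamma|R|),\qquad S_0=R\Theta^{-1}.\tag{4}$$

### Proof of Lemma 3.2

Moving from $X$ to the graph of $S$ changes $f$ by
$$\psi(S)=\big\langle2R+DS-S\Theta,\ S(I+S^\top S)^{-1}\big\rangle.$$
Since $R=S_0\Theta$, $\|S_0\|\le\frac12$, $\Theta\succeq I$ and $D\succeq I$,
$$\psi(S_0)=\big\langle S_0\Theta+DS_0,\ S_0(I+S_0^\top S_0)^{-1}\big\rangle\ge\tfrac85|S_0|^2\ge\tfrac25|R|^2.$$
On $\|S\|\le1$, the gradient of $\psi$ is $O(|R|+|S|)$. Also $\|S-S_0\|=O(\gamma)$. Hence (4) gives $\psi(S)\ge(\frac25-O(\gamma))|R|^2$, which proves the first claim.

Let $V$ be an orthonormal basis of a leading $k$-dimensional eigenspace of $H$, and put $s=|PV|$, so that $s^2\le k$. Expanding $X$ in the eigenbasis gives $d\ge\alpha\tau_ks^2$. Thus $s^2\le d/\eta$.

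Expanding $V$ in the frame $[X,X_\perp]$ gives
$$d\le2|R|s+\big(\|D\|-\lambda_{\min}(\Theta)\big)s^2=2|R|s+\lambda_{\min}(\Theta)\,\nu s^2.$$
If $\nu<\eta/4$, the last term is at most $d/2$. Therefore $|R|^2\ge d^2/(16s^2)\ge\eta d/16$. $\square$

### Proof of Lemma 3.3

By duality, it suffices to prove $|\Xi|\le CT|e|$ whenever
$$\Xi_t\in\mathcal T_{X_t},\qquad\Xi_0=\Xi_{T+1}=0,\qquad e_t=\Xi_t-\mathcal J_t^*\Xi_{t+1}\quad(0\le t\le T).$$

**I) An equation with constant coefficients.** Consider one step, drop the index $t$, and mark time $t+1$ by $+$. Put $Y=HX-NR$. Its derivative in the direction $W\in\mathcal T_X$ is
$$\dot Y=HW-N(PHW-W\Theta-XW^\top R)$$
and $\mathcal JW=P_+\dot Y(Y^\top Y)^{-1/2}$.

Let $\hat\Xi=\Xi_+(Y^\top Y)^{-1/2}$ and $V=PN^\top\hat\Xi$. Taking adjoints gives
$$\mathcal J^*\Xi_+=H\hat\Xi-HV+V\Theta+R\hat\Xi^\top NX.\tag{5}$$
The right side needs no projection onto $\mathcal T_X$. Indeed, $Y^\top\hat\Xi=0$ implies $X^\top H\hat\Xi=R^\top V=X^\top HV$.

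Define the $n\times n$ matrices
$$Q_t=\Xi_tX_t^\top,\qquad U_{t+1}=P_tN_t^\top Q_{t+1}.$$
We have
$$Q_+=\hat\Xi Y^\top=\hat\Xi X^\top H-\hat\Xi R^\top N^\top,\qquad Q_+P=\hat\Xi R^\top(I-PN^\top P).$$
Put $\rho=|Q_+P|$. The second identity gives $|\hat\Xi R^\top|\le2\rho$. The first identity and $\Theta X^\top=X^\top H-R^\top$ then give
$$\hat\Xi X^\top=Q_+H^{-1}+O(\gamma\rho),\quad VX^\top=U_+H^{-1}+O(\gamma\rho),\quad V\Theta X^\top=U_++O(\gamma\rho).$$
The last term of (5) is also $O(\gamma\rho)$. Multiplying (5) on the right by $X^\top$, we obtain
$$Q_t=H(Q_{t+1}-U_{t+1})H^{-1}+U_{t+1}+\Phi_t,\qquad|\Phi_t|\le|e_t|+C\gamma|Q_{t+1}P_t|.\tag{6}$$

Extend $Q,U,\Phi,e$ by zero to all $t\in\mathbb Z$, and set $P_t=I$ for $t\notin[0,T]$. Then (6) holds for all $t$, and so does $Q_tP_t=0$.

**II) A seminorm in which $U$ is small.** On square-summable sequences of complex matrices, define
$$(\mathcal PQ)_t=Q_tP_t,\qquad(\mathcal S_zQ)_t=H^{\mathrm ib}Q_{t+a}H^{-\mathrm ib}\quad\text{for }z=(a,b)\in\mathbb Z\times\mathbb R,$$
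and
$$\mathcal N(Q)=\sup_z\frac{|\mathcal P\mathcal S_zQ|}{1+|z|}\le|Q|.$$
Three bounds follow:
$$\mathcal N(U)\le\gamma\mathcal N(Q),\qquad|\Phi|\le|e|+C\gamma\mathcal N(Q),\qquad|Q|\le(T+2)\mathcal N(Q).\tag{7}$$
The first holds because $H^{\mathrm ib}$ is unitary and $U_t$ is $Q_t$ multiplied *on the left* by a matrix of norm at most $\gamma$. The second uses $z=(1,0)$, and the third uses $z=(T+1,0)$.

**III) The commutator estimate.** Pass to an eigenbasis of $H$ and take the Fourier transform in $t$. For entry $(i,j)$ and frequency $\omega\in[-\pi,\pi]$, put
$$\zeta=(\omega,\xi),\qquad\xi=\log\big(\lambda_i(H)/\lambda_j(H)\big)\in[-1,1].$$
Then $\mathcal S_z$ acts as multiplication by $e^{\mathrm iz\cdot\zeta}$, and (6) becomes
$$\hat Q=\mathfrak m(\zeta)\hat U+\frac{\hat\Phi}{1-e^{\xi+\mathrm i\omega}},\qquad\mathfrak m(\zeta)=\frac{e^{\mathrm i\omega}(1-e^\xi)}{1-e^{\xi+\mathrm i\omega}}.$$

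Because $\mathcal PQ=0$, we have $\mathcal P\mathcal S_zQ=\mathcal P(\mathcal S_z-I)Q$. The bounds $|e^{\mathrm iz\cdot\zeta}-1|\le|z||\zeta|$ and $|1-e^{\xi+\mathrm i\omega}|\ge c|\zeta|$ show that $\Phi$ contributes at most $C|z||\Phi|$ to this expression.

To treat $U$, note that $\mathfrak m$ is smooth away from $\zeta=0$, and that its derivatives of order $r\le4$ are $O(|\zeta|^{-r})$ for $|\xi|\le2$. A smooth dyadic partition of unity, periodic in $\omega$, gives
$$\mathfrak m=\mathfrak m_{\rm low}+\sum_{j=0}^{\lceil\log_2T\rceil}\mathfrak m_j\qquad\text{for }|\xi|\le1.$$
Here $\mathfrak m_{\rm low}$ is bounded and supported in $|\zeta|\le C/T$. Each $\mathfrak m_j$ is supported in $|\zeta|\le C2^{-j}$, and its derivatives of order $r\le4$ are $O(2^{jr})$.

By (7), the low part contributes at most $C|z||U|/T\le C\gamma|z|\mathcal N(Q)$. For the other parts, write
$$(e^{\mathrm iz\cdot\zeta}-1)\,\mathfrak m_j(\zeta)=\int_{\mathbb Z\times\mathbb R}\kappa_{j,z}(y)\,e^{\mathrm iy\cdot\zeta}\,dy.$$
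We claim that
$$\int|\kappa_{j,z}(y)|\,(1+|y|)\,dy\le C(1+|z|).\tag{8}$$

Integration by parts bounds the kernel of $\mathfrak m_j$ by $k_j(y)=C2^{-2j}(1+2^{-j}|y|)^{-4}$. This function has integral $O(1)$ and first moment $O(2^j)$.

- If $|z|\ge2^j$, then (8) follows from $|\kappa_{j,z}(y)|\le k_j(y-z)+k_j(y)$.
- If $|z|<2^j$, then $(e^{\mathrm iz\cdot\zeta}-1)\mathfrak m_j$ obeys the derivative bounds of $\mathfrak m_j$ multiplied by $C|z|2^{-j}$. Hence $|\kappa_{j,z}|\le C|z|2^{-j}k_j$, and (8) follows again.

Part $j$ therefore contributes at most
$$\int|\kappa_{j,z}(y)|\,|\mathcal P\mathcal S_yU|\,dy\le C(1+|z|)\,\mathcal N(U).$$
Adding all contributions and using (7), we find
$$\mathcal N(Q)\le C\gamma\log T\cdot\mathcal N(Q)+C|e|.$$
For $\gamma\log T\le c$, this gives $\mathcal N(Q)\le C|e|$. Finally, $|\Xi|=|Q|\le CT|e|$ by (7). $\square$

### Proof of Lemma 3.4

Let $\Omega$ be the set of $x_0$ with all singular values in $[e^{-CL},e^{CL}]$. It has probability at least $1-\delta/2$. For the upper bound, use Markov's inequality. For the lower bound, note that a column of a standard Gaussian $n\times k$ matrix lies within distance $u$ of the span of the others with probability at most $u$. The least singular value is at least the smallest of these distances divided by $\sqrt k$.

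For a sequence $x=(x_0,\dots,x_T)$ of full-rank matrices, define
$$\Psi(x)=\big(x_{t+1}-F_t(x_t)\big)_{0\le t<T}.$$

**I) A right inverse.** At a run starting in $\Omega$, the derivative $\mathrm D\Psi$ has a right inverse of norm $e^{O(L)}$. To see this, given $g$, take $W$ from Lemma 3.3 with $E_t=P_tg_t$. Set
$$w_0=W_0(x_0^\top x_0)^{1/2},\qquad w_{t+1}=\mathrm DF_t(x_t)[w_t]+g_{t+1},$$
so that $\mathrm D\Psi[w]=g$.

We have $\mathrm D\operatorname{pol}(x_0)[w_0]=W_0$, and $\mathrm DF_t(X_t)[X_tv]=X_{t+1}(v-v^\top)/2$ for every $k\times k$ matrix $v$. By induction, $w_t=W_t+X_tv_t$ for $t\ge1$, where $v_0=0$ and
$$|v_{t+1}|\le|v_t|+C|W_t|+|g_{t+1}|.$$
Thus $|w|\le e^{O(L)}|g|$.

Within distance $e^{-CL}$ of such a run, for a larger $C$, the first two derivatives of $\Psi$ are $e^{O(L)}$. After shrinking this distance in the same way, the pseudoinverse $\mathrm D\Psi^\dagger$ and its derivative are also $e^{O(L)}$. The ambient dimension is $nk(T+1)=e^{O(L)}$. Hence, in this neighborhood, the vector field $\mathcal V=\mathrm D\Psi^\dagger g$ satisfies
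$$|\mathcal V|+|\operatorname{div}\mathcal V|\le e^{O(L)}|g|.\tag{9}$$

**II) Transport of the starting point.** Follow $\mathcal V$ for unit time from a run starting in $\Omega$. If $a$ is large, (9) keeps the path in the neighborhood. At time $s$ of the flow we have $\Psi=sg$, so the endpoint is a run perturbed by $g$. Let $\vartheta_g(x_0)$ be its first component. This proves (b).

The map $x\mapsto(x_0,\Psi(x))$ is injective, and its derivative is block triangular with identity diagonal blocks. It therefore preserves volume and divergence. In these coordinates, $\mathcal V$ has the form $(\mathcal V_0(x_0,\Psi),g)$, and so $\operatorname{div}_{x_0}\mathcal V_0=\operatorname{div}\mathcal V$.

Now $\vartheta_g$ is the time-one map of $\dot x_0=\mathcal V_0(x_0,sg)$, so it is injective. By Liouville's formula and (9), its Jacobian determinant is at least $\frac12$. Near $\Omega$, the logarithm of the Gaussian density of $x_0$ is $e^{O(L)}$-Lipschitz, so the density changes by a factor of at most 2 under $\vartheta_g$. A change of variables proves (a). $\square$

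### Proof of Lemma 3.5

Assume $W\ne0$, and number the steps from 0. Let $p=h/\Lambda_2$, and let $r_t$ and $\tilde r_t$ be the values of $|R|$ on the two runs. Lemma 3.2 gives
$$\sum_{t<m}(r_t^2+\tilde r_t^2)\le6p.\tag{10}$$
In particular, every $r_t$ is below a small absolute constant.

**I) One step.** With $S$ from (4), so that $|S|=O(r_t)$, update the frame of the first run by the orthogonal matrix
$$\begin{pmatrix}C_R&-S^\top C_L\\SC_R&C_L\end{pmatrix},\qquad C_R=(I+S^\top S)^{-1/2},\quad C_L=(I+SS^\top)^{-1/2}.$$
The frame moves by $O(r_t)$, whereas $\Theta$ and $D$ change by only $O(r_t^2)$. Hence
$$\|\mathcal A_{t+1}-\mathcal A_t\|=O(r_t^2).\tag{11}$$

Suppose that at time $t$ the second run is the graph of $W$, with $|W|\le1$. In the basis $\binom IW$, its residual is
$$\tilde R=\binom{-W^\top}{I}(I+WW^\top)^{-1}\big(R+DW-W\Theta-WR^\top W\big).$$
Since $|\tilde R|\le2\tilde r_t$, this implies
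$$|\mathcal A_tW|=O(r_t+\tilde r_t).\tag{12}$$

Let $\tilde Y=H\binom IW-N_t\tilde R$, and let $N_t^\perp$ be the lower right block of $N_t$. Put $\beta_t=r_t+\gamma|\mathcal A_tW|$. The formula for $\tilde R$ gives
$$\tilde Y_1=\Theta+O(\beta_t),\qquad\tilde Y_1-Y_1=O(|W|),$$
$$\tilde Y_2-Y_2=DW-N_t^\perp(DW-W\Theta)+O(\beta_t|W|).$$

In the old frame, the next iterate of the second run is the graph of $\tilde S=\tilde Y_2\tilde Y_1^{-1}$, and
$$\tilde S-S=\big(\tilde Y_2-Y_2-S(\tilde Y_1-Y_1)\big)\tilde Y_1^{-1}.$$
In the new frame, it is the graph of $C_L(\tilde S-S)(I+S^\top\tilde S)^{-1}C_R^{-1}$. Therefore
$$W_{t+1}=W_t+(I-N_t^\perp)\mathcal A_tW_t+O\big(r_t|W_t|+\gamma|W_t||\mathcal A_tW_t|\big).\tag{13}$$

**II) The frequency.** Define
$$(G,\beta^2)=\begin{cases}(I,\ \gamma^2+1/\ell)&\text{for general solvers},\\(I-N_0^\perp,\ 1/\ell)&\text{for one symmetric solver}.\end{cases}$$
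With $G$ acting by left multiplication, put
$$w_t=G^{-1/2}W_t,\quad\mathcal B_t=G^{1/2}\mathcal A_tG^{1/2},\quad\varphi_t=\langle w_t,\mathcal B_tw_t\rangle,\quad q_t=\varphi_t/|w_t|^2.$$
The spectrum of $\mathcal B_t$ lies in $[-1,2]$. Part III will verify that $|W_t|\le1$ and that (13) takes the form
$$w_{t+1}=(I+\mathcal B_t)w_t+e_t,\qquad|e_t|\le C\big(\beta|\mathcal B_tw_t|+r_t|w_t|\big).\tag{14}$$
We first derive the consequences of this for a step with $q_t>0$.

Drop the index $t$ and put $v=(\mathcal B-q)w$. Then $|\mathcal Bw|^2=|v|^2+q^2|w|^2$, and direct expansion gives
$$\langle w_{t+1},(\mathcal B-q)w_{t+1}\rangle=\langle v+e,(I+\mathcal B)(v+e)\rangle+(1+q)\big(|v|^2-|e|^2\big).$$
The first term is nonnegative. Since $\beta$ is small, the second is at least $-C(\beta^2q^2+r^2)|w|^2$. Using $|w_{t+1}|\ge|w|/2$ and (11), we obtain
$$q_{t+1}\ge q_t-bq_t^2-Cr_t^2,\qquad b=C\beta^2\le\tfrac18.\tag{15}$$

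Similarly, with $y=\mathcal Bw+e$,
$$\varphi_{t+1}-\varphi_t=2\langle\mathcal Bw,y\rangle+\langle y,\mathcal By\rangle+O(r^2|w|^2).$$
The first two terms add up to at least $|\mathcal Bw|^2-|e|^2$. Together with (12), this gives
$$\varphi_t\Big(1+\frac{q_t}2-\frac{Cr_t^2}{q_t}\Big)\le\varphi_{t+1}\le\varphi_t+C(r_t^2+\tilde r_t^2).\tag{16}$$

**III) Induction.** Let $u_t=(4/h+2bt)^{-1}$, so that $u_{t+1}\le u_t-bu_t^2$. Let $m$ be the least integer with $\sum_{t<m}u_t\ge20\ell$. Comparison with an integral gives $1+bh(m-1)/2\le e^{40b\ell}$, and therefore
$$m\le1+\frac{80\ell\,e^{40b\ell}}h,\qquad u_m\ge\frac h8e^{-40b\ell}.$$

For one symmetric solver, $b\ell=O(1)$. In both cases, the constants in $\Lambda_1,\Lambda_2$ can be chosen so that $m\le\Lambda_1/h$ and so that $p/u_m$ is below any prescribed absolute constant. For one symmetric solver, we can arrange the same for $\ell^2p/u_m$ and $\ell mp$.

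We prove by induction, for $t\le m$, that
$$q_t\ge u_t-C\sum_{s<t}r_s^2,\qquad\varphi_t\le p+C\sum_{s<t}(r_s^2+\tilde r_s^2).\tag{17}$$
The hypotheses give (17) at $t=0$. If (17) holds at time $t$, then (10) yields
$$q_t\ge u_t/2,\qquad|W_t|^2\le2\varphi_t/q_t=O(p/u_m),$$
and hence $|W_t|\le1$.

For general solvers, (13) now implies (14). For one symmetric solver, we have in addition $|W_t|\le\beta$ and
$$\|N_t^\perp-N_0^\perp\|\le C\sum_{s<t}r_s\le C\sqrt{6mp}\le\beta,$$
so (14) holds in this case too. The function $q-bq^2$ has slope in $[0,1]$ on $[0,2]$. Thus (15) and (16) give (17) at time $t+1$.

Finally, (10) shows that $\sum_{t<m}r_t^2/q_t\le12p/u_m$ is small. The lower bound in (16) therefore gives
$$\varphi_m\ge\varphi_0\exp\Big(\frac18\sum_{t<m}u_t-1\Big)\ge\frac h2\,|W_0|^2e^{2\ell}.$$
On the other hand, (17) gives $\varphi_m=O(p)\le h/2$. Hence $|W_0|\le e^{-\ell}$. $\square$
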